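\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Usmc}{\mathcal U^{\rm SMC}_{\nu,\gamma}}
\newcommand{\Uhat}{\widehat{\mathcal U}^{\rm SMC}_{\nu,\gamma}}

\begin{document}

\title{Sharp Out-of-Distribution Guarantees\\ for Robust Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decision for an unseen environment can be protected by an uncertainty set learned from $M$ related source distributions. Li, Xu, Huang and Shang use a ball in a reproducing kernel Hilbert space that omits at most a fraction $\nu$ of the sources. After adding a slack $\gamma$ to its squared radius, they bound the probability of missing a new distribution by $\nu+O(1/(\gamma\sqrt M))$. We show that the dependence on $\gamma$ disappears once the slack reaches order $1/(\nu M)$. If the squared radius is multiplied by $1+\kappa/(\nu M)$ for any fixed $\kappa>4$, then with confidence $1-\delta$ the miscoverage is at most $\nu+\sqrt{2\nu(1-\nu)\ell/M}+O(\ell/M)$, where $\ell=\log(1/\delta)+O(1)$. This holds in every separable Hilbert space, without boundedness or moment assumptions. The constant under the square root is optimal, and no $\kappa<2$ suffices. We also determine the order of the worst-case miscoverage for all smaller enlargements, and extend the guarantee to sources observed through finite samples.
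\end{abstract}

\section{Introduction}

Decisions often have to be made for an environment that has not yet produced any data. One then wishes to solve
\begin{equation}
\min_{\mathbf x\in\mathcal X}\ \E_{\boldsymbol\xi\sim\PP'}\{f(\mathbf x,\boldsymbol\xi)\}
\end{equation}
knowing only some source distributions $\PP_1,\dots,\PP_M$ related to the target $\PP'$. Li, Xu, Huang and Shang~\cite{LXHS} model the sources and the target as independent draws from a meta-distribution $\Psi$. They embed the sources in a reproducing kernel Hilbert space (RKHS) and use support measure clustering (SMC)~\cite{MS,TD} to fit a ball that leaves out at most a fraction $\nu$ of them. Adding a slack $\gamma$ to the squared radius gives an uncertainty set $\Usmc$, over which the worst-case cost is minimized. That cost is a valid certificate whenever the set contains the target. Their main guarantee~\cite[Theorem~7]{LXHS} is that, for a kernel bounded by $C$ and with probability at least $1-\delta$,
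\begin{equation}\label{eq:old}
\Pr_{\PP'\sim\Psi}\{\PP'\notin\Usmc\}\le \nu+\frac{6C}{\gamma\sqrt M}+\sqrt{\frac{\log(1/\delta)}{2M}}.
\end{equation}
We call the left-hand side the \emph{miscoverage}.

Inequality~\eqref{eq:old} is vacuous unless $\gamma>6C/\sqrt M$. Its excess over $\nu$ has order $M^{-1/2}$ only when $\gamma$ is a constant fraction of $C$. Since a larger slack makes the decision more conservative, we ask the following.

\begin{problem}\label{prob}
By how much must the learned ball be enlarged for its miscoverage to stay close to $\nu$, and how close can it be guaranteed to stay?
\end{problem}

If the center were fixed in advance, the miscoverage would obey a binomial tail bound, with an excess of about $\sqrt{2\nu(1-\nu)\log(1/\delta)/M}$~\cite{Wilks,Vovk}. Sample splitting attains this benchmark with $M$ replaced by the number of held-out sources. SMC instead estimates an infinite-dimensional center and the radius from the same sources. The tools available for this situation fall into three groups.

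\textbf{Uniform convergence with a margin:} The proof of~\eqref{eq:old} controls all balls at once. A ball lifts to a halfspace, and the slack becomes a margin of order $\gamma/C$. The tight margin bound of Larsen and Schalburg~\cite{LS} therefore improves the dependence on $\nu$. It retains a term proportional to $C/(\gamma\sqrt M)$ and still needs $\gamma\gtrsim C/\sqrt M$.

\textbf{Algorithmic stability:} Following~\cite{BE,FV,BKZ}, Nguyen-Cung and Nguyen~\cite{NN} proved the optimal generalization bound $O(\beta\log(1/\delta)+\sqrt{\log(1/\delta)/M})$ for $\beta$-uniformly stable algorithms. Stability also yields coverage guarantees for inflated conformal sets~\cite{LB}. One source can move the SMC center by order $\sqrt C/(\nu M)$, so a ramp loss of width $\gamma$ has, at best, $\beta$ of order $C/(\gamma\nu M)$. For fixed $\nu$, this route to an excess of order $M^{-1/2}$ again needs $\gamma\gtrsim C/\sqrt M$. At $\gamma\asymp C/(\nu M)$ the bound on the excess does not tend to zero.

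\textbf{Counting support vectors and deleted sets:} Campi and Garatti~\cite{CG} bound the miscoverage of the unenlarged ball through the number of points on or outside its boundary. That number can equal $M$. The work closest to ours in method is that of Hanneke and Kontorovich~\cite{HK}, who obtain the optimal order of the risk of the homogeneous hard-margin support vector machine. They count the sets of points that are all misclassified once deleted from the sample, and pass to the risk through a ghost sample. Their count loses a constant factor in the risk, whereas Problem~\ref{prob} concerns the second-order term.

\subsection*{Open Challenge and Our Proposal}

To our knowledge, no existing bound reaches the binomial benchmark with a slack below order $M^{-1/2}$. We show that the unmodified SMC ball reaches it with a slack of order $1/(\nu M)$, the smallest order possible. Our contributions are as follows.

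\begin{itemize}
\item We prove that multiplying the squared radius by $1+\kappa/(\nu M)$, for any $\kappa>4$, gives the binomial excess with its exact leading constant. The slack is proportional to the learned squared radius, and the kernel bound $C$ plays no role.
\item We extend the guarantee to sources observed through $n$ samples each. The additive term $4C/(\gamma\sqrt n)$ of~\cite{LXHS} is replaced by a factor that tends to one exponentially fast in $n\gamma^2/C^2$.
\item We prove a weighted count of deleted sets in which each boundary point is charged only in proportion to its dual weight.
\item We give lower bounds for every admissible kernel on an infinite domain. The leading constant is optimal, every $\kappa<2$ fails, and the bound has the right order for all smaller enlargements.
\end{itemize}

\paragraph{Structure.} Section~\ref{sec:main} states the guarantees, and Section~\ref{sec:strategy} presents the two results on which they rest. Section~\ref{sec:lower} gives worst-case examples, and Section~\ref{sec:end} discusses what remains open. The proofs are in Appendix~\ref{app}.

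\paragraph{Notation.} Throughout, $\mathcal H$ is a real separable Hilbert space, and $\mathbb B(c,r)$ is its closed ball with center $c$ and radius $r$. We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. Finite families of points may contain repetitions, and we identify them with their index sets. Logarithms are natural.

\section{Proposed guarantees}\label{sec:main}

We first recall the construction of~\cite{LXHS}. We then treat exactly known sources, followed by sources observed through samples.

\subsection{Uncertainty set learning in RKHS}

Fix $m>0$. For a finite family $(\mu_i)_{i\in S}$ in $\mathcal H$ with $|S|>m$, the SMC problem is
\begin{equation}\label{eq:smc}
z(S)=\min_{c\in\mathcal H,\ R\ge0}\ R^2+\frac1m\sum_{i\in S}\bigl(\|\mu_i-c\|^2-R^2\bigr)_+ .
\end{equation}
As in~\cite{LXHS}, we select the smallest optimal radius. The substitution $R^2=\|c\|^2+t$ makes the objective convex and gives the following standard facts.

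\begin{lemma}[Optimality conditions~\cite{TD,MS,LXHS}]\label{lem:kkt}
The optimal center $c$ is unique, and the smallest optimal radius $R$ is the $(\lfloor m\rfloor+1)$-th largest of the distances $\|\mu_i-c\|$. There are dual weights $\alpha_i\in[0,1/m]$ with
\[
\sum_{i\in S}\alpha_i=1,\qquad c=\sum_{i\in S}\alpha_i\mu_i,\qquad z(S)=\sum_{i\in S}\alpha_i\|\mu_i-c\|^2,
\]
such that $\alpha_i=0$ if $\|\mu_i-c\|<R$ and $\alpha_i=1/m$ if $\|\mu_i-c\|>R$.
\end{lemma}

We always take the dual weights of least Euclidean norm. This choice is measurable and commutes with relabeling.

\begin{assumption}\label{ass}
The domain $\Xi$ is a compact metric space. The kernel $k$ on $\Xi$ is continuous, symmetric and integrally strictly positive definite, and $C=\sup_{\boldsymbol\xi}k(\boldsymbol\xi,\boldsymbol\xi)$.
\end{assumption}

Let $\phi$ be the feature map of $k$, and let $\mu_{\PP}=\E_{\PP}\{\phi(\boldsymbol\xi)\}$ be the mean embedding of $\PP$. Solving~\eqref{eq:smc} with $m=\nu M$ and $\mu_i=\mu_{\PP_i}$ gives a pair $(c^*,R^*)$ and, for $\gamma\ge0$, the set
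\[
\Usmc=\{\PP:\ \|\mu_{\PP}-c^*\|^2\le (R^*)^2+\gamma\}.
\]
Comparison with the feasible pair $(0,\sqrt C)$ shows that $(R^*)^2\le C$. If $\PP_i$ is observed only through $n_i$ independent samples, its embedding is replaced by that of its empirical distribution. We denote the resulting objects by $\hat c^*$, $\hat R^*$ and $\Uhat$.

\subsection{Out-of-distribution generalization guarantees}

Our main result is stated in terms of a relative enlargement $\epsilon$ of the squared radius.

\begin{theorem}[Sharp out-of-distribution guarantee for $\Usmc$]\label{thm:main}
For every $\kappa>4$ and $\nu_0\in(0,1)$ there is a constant $K=K(\kappa,\nu_0)\ge e$ with the following property. Let $\nu,\delta\in(0,1)$, $\epsilon>0$ and $M\ge1$, and suppose that
\[
\bar\nu:=\max\Bigl\{\nu,\ \frac{\kappa}{\epsilon M}\Bigr\}\le\nu_0 .
\]
Let $\mu_1,\dots,\mu_M,\mu'$ be i.i.d.\ from any Borel distribution on $\mathcal H$, and let $(c^*,R^*)$ solve~\eqref{eq:smc} for $\mu_1,\dots,\mu_M$ with $m=\nu M$. Then, with probability at least $1-\delta$,
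\begin{equation}\label{eq:main}
\Pr_{\mu'}\bigl\{\|\mu'-c^*\|^2>(1+\epsilon)(R^*)^2\bigr\}\le
\mathcal E(\delta):=\bar\nu+\sqrt{\frac{2\bar\nu(1-\bar\nu)\log(K/\delta)}{M}}+\frac{K\log(K/\delta)}{M}.
\end{equation}
In particular, under Assumption~\ref{ass}, the miscoverage of $\Usmc$ is at most $\mathcal E(\delta)$ on this event for every $\gamma\ge\epsilon(R^*)^2$. A fixed slack $\gamma>0$ is covered by taking $\epsilon=\gamma/C$.
\end{theorem}

Once $\gamma\ge\kappa C/(\nu M)$, we have $\bar\nu=\nu$ and the bound no longer depends on $\gamma$. The data-driven choice $\gamma=5(R^*)^2/(\nu M)$ is also enough. For fixed $\nu$ and $\delta$, the orders of the guaranteed excess over $\nu$ compare as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
Analysis & Excess over $\nu$ & Slack needed for excess $M^{-1/2}$\\
\hline
Uniform convergence~\cite{LXHS,LS} & $C/(\gamma\sqrt M)+M^{-1/2}$ & $C$\\
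Uniform stability~\cite{NN}, at best & $C/(\gamma M)+M^{-1/2}$ & $C/\sqrt M$\\
Theorem~\ref{thm:main}, for $\gamma\ge 5(R^*)^2/(\nu M)$ & $M^{-1/2}$ & $(R^*)^2/M$\\
\hline
\end{tabular}
\end{center}

\subsection{Finite-sample guarantees}

We next account for the sampling within each source.

\begin{proposition}[Out-of-distribution guarantee for $\Uhat$]\label{prop:finite}
Let Assumption~\ref{ass} hold, let the parameters be as in Theorem~\ref{thm:main}, and let $L$ be the number of distinct values among $n_1,\dots,n_M$. With probability at least $1-\delta$ over the sources and their samples,
\begin{equation}\label{eq:finite}
\Pr_{\PP'\sim\Psi}\{\PP'\notin\Uhat\}\le
\frac{\mathcal E\bigl(\delta(M+1)^{1-L}\bigr)}{1-\frac1M\sum_{i=1}^M e^{-n_ir^2/(2C)}}
\end{equation}
for all $r>0$ and $\gamma$ such that $\sqrt{(\hat R^*)^2+\gamma}\ge\sqrt{1+\epsilon}\,\hat R^*+r$. A fixed slack $\gamma\in(0,4C]$ satisfies this condition with $\epsilon=\gamma/(4C)$ and $r=\gamma/(8\sqrt C)$.
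\end{proposition}

If all sample sizes equal $n$, then $L=1$. For a fixed slack the denominator is then $1-e^{-n\gamma^2/(128C^2)}$, whereas~\cite[Proposition~8]{LXHS} adds $4C/(\gamma\sqrt n)$ to~\eqref{eq:old}. Alternatively, adding $r=\sqrt{2C\log(M)/n}$ to the radius preserves~\eqref{eq:main} up to the factor $M/(M-1)$. For unbalanced data, rounding each sample size down to a power of two ensures $L\le1+\log_2\max_in_i$.

\begin{remark}
If $\PP'\in\Uhat$, then $\E_{\PP'}\{f(\mathbf x,\boldsymbol\xi)\}\le\sup_{\PP\in\Uhat}\E_{\PP}\{f(\mathbf x,\boldsymbol\xi)\}$ for all $\mathbf x\in\mathcal X$. Hence~\eqref{eq:finite} also bounds the failure probability of the cost certificate in~\cite[Proposition~10]{LXHS}.
\end{remark}

\section{Proof strategy}\label{sec:strategy}

As in~\cite{HK}, we express moments of the miscoverage as expected numbers of deleted sets. The main work is to count these sets precisely.

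\subsection{Weighted counting of exterior sets}

\begin{definition}[Exterior set]
Let $W$ be a finite family in $\mathcal H$. A set $T\subseteq W$ with $|W\setminus T|>m$ is \emph{$\epsilon$-exterior} if the solution $(c,R)$ of~\eqref{eq:smc} for $W\setminus T$ satisfies $\|\mu_i-c\|^2>(1+\epsilon)R^2$ for all $i\in T$.
\end{definition}

Given $b\ge m$ and a family $S$ with dual weights $\alpha$, put
\begin{equation}\label{eq:w}
w_i=\min\{1,b\alpha_i\},\qquad A(S)=\sum_{i\in S}w_i(1-w_i).
\end{equation}
Thus $0\le A(S)\le\sum_iw_i\le b$.

\begin{theorem}[Weighted count of exterior sets]\label{thm:count}
For every $\kappa>4$ there are $q_0\in(0,1/2]$ and $B\ge1$ such that, for all $m,\epsilon>0$, all $b\ge\max\{m,\kappa(1+1/\epsilon)\}$, all $q\in(0,q_0]$ and every finite family $W$ in $\mathcal H$,
\begin{equation}\label{eq:count}
\sum_{T\subseteq W:\ T\text{ is }\epsilon\text{-exterior}}q^{|T|}(1-q)^{\,b-A(W\setminus T)/2}\le B .
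\end{equation}
\end{theorem}

The form of~\eqref{eq:count}, and the idea of proving it through disjoint events for a random subset, come from Tuza's set-pair inequality~\cite{Tuza}. A direct use of that idea requires the random subset to avoid every point with $\alpha_i>0$. The exponent is then the number of such points, which need not be bounded in terms of $b$. Weighting these points by their dual coefficients is classical for bounds in expectation~\cite{VC}. To do so in~\eqref{eq:count}, we must let the random subset contain boundary points.

\subsection{Random subsets of boundary points}

The next result identifies the sets of boundary points that we allow. A \emph{random set with odds $(\rho_i)$} contains each index $i$ independently with probability $\rho_i/(1+\rho_i)$.

\begin{proposition}[Probability of a tame set]\label{prop:tame}
For every $\zeta\in(0,1)$ there is $B_0\ge1$ with the following property. Let $y_1,\dots,y_n$ lie in the unit ball of $\mathcal H$, and let $w_i\in(0,1]$ and $\rho_i>0$. Call $D\subseteq[n]$ \emph{tame} if, for all $u\in\mathcal H$ and $\tau\in\mathbb R$, the numbers $s_i=\ip{y_i}{u}+\tau$ satisfy
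\begin{equation}\label{eq:tame}
\sum_{i\in D}w_i|s_i|\one\{|s_i|\ge1\}\le(1+\zeta)\|u\|^2+B_0\sum_{j=1}^n\rho_jw_j|s_j| .
\end{equation}
A random set with odds $(\rho_i)$ is tame with probability at least $B_0^{-1}\exp\bigl(-\frac18\sum_j\rho_jw_j\bigr)$.
\end{proposition}

Inequality~\eqref{eq:tame} has no additive error term, which makes the events in the proof of Theorem~\ref{thm:count} exactly disjoint. The probability of being tame may be small, but the exponent depends on the total weight of the points and not on their number.

\section{Worst-case examples}\label{sec:lower}

Two families of meta-distributions show how little room Theorem~\ref{thm:main} leaves.

\begin{proposition}[Lower bounds]\label{prop:lower}
Let Assumption~\ref{ass} hold with $\Xi$ infinite. Let $\nu\in(0,1)$, $\epsilon\in(0,1/4)$ and $v\in(0,1]$, and let $N_v$ be binomial with parameters $M$ and $v$. Let $V$ be the miscoverage of $\Usmc$ with $\gamma=\epsilon(R^*)^2$.
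\begin{enumerate}[label=(\alph*)]
\item For some $\Psi$ we have $\Pr\{V\ge v\}\ge(1-v)^M$ and, if $\nu M\ge32$, also $\Pr\{V\ge v\}\ge\frac12\Pr\{N_v\le\nu M\}$.
\item For every $v'<v$ there is a $\Psi$ with $\Pr\{V\ge v'\}\ge\Pr\{N_v<2/\epsilon\}$.
\end{enumerate}
Both statements also hold for the fixed slack $\gamma=\epsilon C$ when $k(\boldsymbol\xi,\boldsymbol\xi')=\one\{\boldsymbol\xi=\boldsymbol\xi'\}$ on a sufficiently large finite domain.
\end{proposition}

First, the enlargement is necessary up to a factor of two. Fix $\nu$, take $\epsilon=\kappa/(\nu M)$ with $\kappa<2$, and choose $\nu<v'<v<\min\{1,2\nu/\kappa\}$. By (b) and the law of large numbers, the worst-case probability that $V\ge v'$ tends to one.

Second, the constant $2$ under the square root in~\eqref{eq:main} cannot be reduced. Fix $\nu$ and $x>0$, and take $v=\nu+x\sqrt{\nu(1-\nu)/M}$ in (a). By the central limit theorem, $\Pr\{V\ge v\}\ge\frac12\Phi(-x)-o(1)$, where $\Phi$ is the standard normal distribution function. The claim follows because $\log\Phi(-x)\sim-x^2/2$ as $x\to\infty$.

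Third, for all $\nu$, $M$ and $\epsilon,\delta<1/4$, the worst-case $(1-\delta)$-quantile of $V$ equals
\[
\min\Bigl\{1,\ \nu+\frac{1/\epsilon+\log(1/\delta)}{M}\Bigr\}
\]
up to universal constant factors. The upper bound is Theorem~\ref{thm:main} with $\kappa=5$ and $\nu_0=1/2$, and is trivial if $\bar\nu>1/2$. For the lower bound, use Markov's inequality with $v=\min\{1,1/(\epsilon M)\}$ in (b) and with $v=\nu/2$ in (a). The latter is not needed when $\nu M<32$, since then $\nu<8/(\epsilon M)$. Finally, $v=\min\{1/2,\log(1/\delta)/(2M)\}$ gives $(1-v)^M>\delta$ in (a).

\section{Concluding remarks}\label{sec:end}

After a relative enlargement of order $1/(\nu M)$, the learned ball has the same worst-case coverage guarantee, to second order, as a ball whose center is fixed in advance. Both the order of the enlargement and the second-order constant are optimal.

Three questions remain. We locate the critical value of $\kappa$ only within $[2,4]$. The constant $K$ produced by our proof is very large, so~\eqref{eq:old} can be numerically smaller for moderate $M$, and a practical value of $K$ would be useful. We also do not know whether the dependence on $L$ in Proposition~\ref{prop:finite} is necessary.

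\appendix
\section{Proofs}\label{app}

Lemma~\ref{lem:gauss} below implies Proposition~\ref{prop:tame}, which implies Theorem~\ref{thm:count}. Theorem~\ref{thm:main} follows from Theorem~\ref{thm:count} and Lemma~\ref{lem:delete}.

\subsection{Additional notation}

We write $\psi(s)=\min\{s^2,1\}$ and $\rho^U=\prod_{i\in U}\rho_i$. The variable $Z$ is standard normal, and $\mathrm{KL}$ denotes relative entropy.

\subsection{Supporting lemmas}

The first lemma uses a Gaussian change of measure, as in PAC-Bayesian margin bounds~\cite{McA}. Here we change the covariance instead of the mean.

\begin{lemma}[Unweighted inequality for a random set]\label{lem:gauss}
For every $\eta\in(0,1/2)$ there is $B_1$ with the following property. Let $z_1,\dots,z_n$ lie in the unit ball of $\mathbb R^d$, let $\mathbf e$ be a unit vector, and put $N(g)=\|g\|^2-(1-\eta)\ip{g}{\mathbf e}^2$. With probability at least $\sqrt\eta\,\exp(-\eta\sum_j\rho_j\|z_j\|^4)$, a random set $D$ with odds $(\rho_i)$ satisfies, for all $g\in\mathbb R^d$,
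\begin{equation}\label{eq:gauss}
(1-\eta)^2\sum_{i\in D}\psi(\ip{z_i}{g})\one\{|\ip{z_i}{g}|\ge\eta\}\le N(g)+B_1\sum_{j=1}^n\rho_j\psi(\ip{z_j}{g}).
\end{equation}
\end{lemma}

\begin{proof}
We first construct an auxiliary function. Choose $\Theta\ge1$ with $\E\min\{Z^2,\Theta\}\ge1-\eta$. For $x\ge0$ let $F_0(x)=\beta x^2e^{(1-\eta)x/2}$, where $\beta>0$ is such that $\E F_0(Z^2)=\eta$. Choose $\lambda$ so large that
\[
\log\beta+2\log(\lambda\eta^2)+2\,\E\log\min\{Z^2,\Theta\}\ge0,
\]
and set $F(x)=F_0(\min\{x,\lambda\Theta\})$. This function is bounded and Lipschitz. Put $B_1=2\max\{\mathrm{Lip}(F),\sup F/\lambda\}$, which depends only on $\eta$. For $a\in[0,1]$,
\begin{align}
\E F\bigl((a+\lambda v)Z^2\bigr)&\le\eta a^2+\tfrac\lambda2B_1\min\{v,1\} &&(v\ge0),\label{eq:Fa}\\
\E\log F\bigl((a+\lambda v)Z^2\bigr)&\ge\tfrac\lambda2(1-\eta)^2\min\{v,1\} &&(v\ge\eta^2).\label{eq:Fb}
\end{align}
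For~\eqref{eq:Fa}, note that $F(aZ^2)\le a^2F_0(Z^2)$, and that replacing $a$ by $a+\lambda v$ raises the expectation by at most $\min\{\lambda v\,\mathrm{Lip}(F),\sup F\}$. For~\eqref{eq:Fb}, use $F((a+\lambda v)Z^2)\ge F_0(\lambda\min\{v,1\}\min\{Z^2,\Theta\})$ and the choices of $\lambda$ and $\Theta$.

Call a nonempty set $U\subseteq[n]$ a \emph{cluster} if some $g$ satisfies $|\ip{z_i}{g}|\ge\eta$ for all $i\in U$ and
\begin{equation}\label{eq:cluster}
(1-\eta)^2\sum_{i\in U}\psi(\ip{z_i}{g})\ge N(g)+B_1\sum_j\rho_j\psi(\ip{z_j}{g}).
\end{equation}
A set containing no cluster satisfies~\eqref{eq:gauss} for all $g$. Let $\mathfrak U$ be the family of unions of pairwise disjoint clusters, including the empty union. By removing clusters one at a time, we can split any subset of $[n]$ into a member of $\mathfrak U$ and a set containing no cluster. Hence
\[
\prod_j(1+\rho_j)\le\Bigl(\sum_{D'\text{ contains no cluster}}\rho^{D'}\Bigr)\Bigl(\sum_{U\in\mathfrak U}\rho^U\Bigr).
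\]
It therefore suffices to prove that
\begin{equation}\label{eq:sumU}
\sum_{U\in\mathfrak U}\rho^U\le\eta^{-1/2}\exp\Bigl(\eta\sum_j\rho_j\|z_j\|^4\Bigr).
\end{equation}

Let $\Pi=\mathcal N(0,\Sigma)$, where $g^\top\Sigma^{-1}g=N(g)$. Write $F_j=F(\ip{z_j}{Y}^2)$. The numbers
\[
\pi(U)=\E_{Y\sim\Pi}\Bigl\{\prod_{i\in U}\rho_iF_i\prod_{j=1}^n(1+\rho_jF_j)^{-1}\Bigr\},\qquad U\subseteq[n],
\]
sum to one. Fix $U\in\mathfrak U$, a disjoint union of clusters $U_l$ with vectors $g_l$. Let $\Pi_U=\mathcal N(0,\Sigma_U)$ with $\Sigma_U=I+\lambda\sum_lg_lg_l^\top$. Since $\operatorname{tr}\Sigma^{-1}\le d$, $\det\Sigma=1/\eta$ and $\det\Sigma_U\ge1$,
\[
\mathrm{KL}(\Pi_U\|\Pi)=\frac12\Bigl(\operatorname{tr}(\Sigma^{-1}\Sigma_U)-d+\log\frac{\det\Sigma}{\det\Sigma_U}\Bigr)\le\frac\lambda2\sum_lN(g_l)+\frac12\log\frac1\eta .
\]
Change the measure to $\Pi_U$. Jensen's inequality and $\log(1+x)\le x$ give
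\[
\log\pi(U)\ge\log\rho^U+\sum_{i\in U}\E_{\Pi_U}\log F_i-\sum_j\rho_j\E_{\Pi_U}F_j-\mathrm{KL}(\Pi_U\|\Pi).
\]
Under $\Pi_U$, the variable $\ip{z_j}{Y}$ has variance $\|z_j\|^2+\lambda v_j$, where $v_j=\sum_l\ip{z_j}{g_l}^2$. For every $j$ we have $\min\{v_j,1\}\le\sum_l\psi(\ip{z_j}{g_l})$. For $i\in U_l$ we have $v_i\ge\eta^2$ and $\min\{v_i,1\}\ge\psi(\ip{z_i}{g_l})$. Applying~\eqref{eq:Fa} and~\eqref{eq:Fb}, and then~\eqref{eq:cluster} for each $l$, we obtain
\[
\log\pi(U)\ge\log\rho^U-\eta\sum_j\rho_j\|z_j\|^4-\frac12\log\frac1\eta .
\]
Exponentiating and summing over $U\in\mathfrak U$ proves~\eqref{eq:sumU}.
\end{proof}

The second lemma is a weighted form of the usual stability estimate for strongly convex problems~\cite{BE}.

\begin{lemma}[Deleting points of small weight]\label{lem:delete}
Let $(c,R,\alpha)$ be the solution for $S$. Let $J\subseteq S$ consist of points of $\mathbb B(c,R)$, with $|S\setminus J|>m$, and put $\beta=\sum_{i\in J}\alpha_i$. The solution $(c',R')$ for $S\setminus J$ satisfies $\|c'-c\|\le2\beta R$ and $R'\le(1+2\beta)R$.
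\end{lemma}

\begin{proof}
Extend the dual weights $\alpha'$ of $S\setminus J$ by zero on $J$. Put $\Delta=c'-c$ and
\[
g_i=(\|\mu_i-c'\|^2-R'^2)-(\|\mu_i-c\|^2-R^2).
\]
Since $g_i+2\ip{\mu_i}{\Delta}$ does not depend on $i$, we have $\sum_{i\in S}(\alpha_i-\alpha_i')g_i=2\|\Delta\|^2$. By Lemma~\ref{lem:kkt}, every term with $i\notin J$ is nonpositive. Thus $\Delta=0$ if $\beta=0$.

Otherwise let $P=\{i:\alpha_i'>\alpha_i\}$. Then $\sum_{i\in P}(\alpha_i'-\alpha_i)\ge\beta$, and every $i\in P$ satisfies $g_i\ge0$ and $\mu_i\in\mathbb B(c,R)$. Therefore
\[
2\|\Delta\|^2\le\beta\Bigl(\max_{i\in J}g_i-\min_{i\in P}g_i\Bigr)\le4\beta R\|\Delta\|.
\]
Finally, at most $\lfloor m\rfloor$ points lie outside $\mathbb B(c,R)\subseteq\mathbb B(c',R+\|\Delta\|)$. Hence $R'\le R+\|\Delta\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Using deleted sets of only one size would lose a power of $M$ in the tail probability. We therefore compare neighboring sample sizes and use a range of sizes in~\eqref{eq:count}.

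\paragraph{Step 1: Parameters.} Put
\[
\kappa'=\frac{\kappa+4}2,\qquad\epsilon'=\frac{\epsilon\kappa'}\kappa,\qquad b=\lceil\bar\nu M+\kappa'\rceil,\qquad\nu_1=\frac bM .
\]
Then $b>m=\nu M$ and $b\ge\kappa'(1+1/\epsilon')$. Let $q_0$ and $B$ be the constants of Theorem~\ref{thm:count} for $\kappa'$, and define
\begin{gather*}
a_0=\min\Bigl\{\frac12,\frac{\kappa-\kappa'}{24}\Bigr\},\qquad a_1=\frac{1-\nu_0}2,\\
K_1=e^3B\Bigl(6+\frac2{a_0a_1}\Bigr),\qquad K_2=2\Bigl(\frac1{q_0}+\frac2{a_1}+2\Bigr).
\end{gather*}
If $M<(\kappa+1)/a_1$, then~\eqref{eq:main} is trivial for $K\ge(\kappa+1)/a_1$. We may thus assume $\nu_1\le\bar\nu+(\kappa+1)/M\le1-a_1$. Set $\ell=\log(K_1/\delta)\ge1$ and $\sigma^2=\nu_1(1-\nu_1)$, and let
\[
d=\sqrt{\frac{2\sigma^2\ell}M}+\frac{K_2\ell}M,\qquad v=\nu_1+d,\qquad q=\min\Bigl\{q_0,\sqrt{\frac{2\ell}{M\sigma^2}}\Bigr\},\qquad h=\lfloor qvM\rfloor .
\]

Let $V$ be the left-hand side of~\eqref{eq:main}. We will show that $\Pr\{V>v\}\le\delta$. This suffices: since $\sigma^2\le\bar\nu(1-\bar\nu)+(\kappa+1)/M$, we have $v\le\mathcal E(\delta)$ once $K\ge\max\{K_1,\,K_2+\kappa+1+\sqrt{2\kappa+2}\}$. We may assume $v<1$.

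The definition of $q$ gives
\[
\frac\ell{Mq}+\frac{q\sigma^2}2\le\sqrt{\frac{2\sigma^2\ell}M}+\frac\ell{Mq_0},\qquad vq^2\le\Bigl(\frac2{a_1}+2+\frac{K_2}2\Bigr)\frac\ell M .
\]
The two right-hand sides sum to $d$, so
\begin{equation}\label{eq:exponent}
M\bigl(qd-\tfrac12q^2\sigma^2-vq^3\bigr)\ge\ell .
\end{equation}
In particular $1\le h\le M/2$. Moreover $q\nu_1\le d/a_1$ and $Md\ge K_2$, so $h\le(1+1/a_1)Md\le(Md)^2$. Consequently
\begin{equation}\label{eq:range}
v(M-j)\ge vM-Md=b\qquad\text{for }0\le j\le\sqrt h/2 .
\end{equation}

\paragraph{Step 2: Neighboring sample sizes.} Extend the sample to an infinite i.i.d.\ sequence independent of $\mu'$, and let $S_n$ be its first $n$ points. We keep $m=\nu M$ fixed as $n$ varies. For $n>m$, let $V_n'$ be the analogue of $V$ for the sample $S_n$ and the enlargement $\epsilon'$. Put $A_*=a_0a_1M/\sqrt h$. We claim that
\begin{equation}\label{eq:thin}
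\Pr\{V>v,\ A(S_M)\le A_*\}\le2\Pr\{V'_{M-j}>v\}\qquad\text{for integers }0\le j\le\sqrt h/2 .
\end{equation}

Let $(c,R,\alpha)$ be the solution for $S_M$, with $w_i$ as in~\eqref{eq:w}. Call $J\subseteq[M]$ \emph{light} if $\sum_{i\in J}w_i\le a_0$. Let $\mathcal L$ index the $M-b$ smallest weights, and let $t$ be the largest of them. Since $\sum_iw_i\le b$, we have $\sum_{i\in\mathcal L}w_i\le\sum_{i\notin\mathcal L}(1-w_i)$. Hence
\[
A(S_M)\ge(1-t)\sum_{i\in\mathcal L}w_i+t\sum_{i\notin\mathcal L}(1-w_i)\ge\sum_{i\in\mathcal L}w_i .
\]
By~\eqref{eq:range}, a uniform $j$-subset of $[M]$ lies in $\mathcal L$ with probability $\prod_{i=0}^{j-1}(1-\frac b{M-i})\ge(1-v)^j$. If $A(S_M)\le A_*$, its expected weight given that it lies in $\mathcal L$ is at most $jA_*/(a_1M)\le a_0/2$. By Markov's inequality, at least a fraction $\frac12(1-v)^j$ of all $j$-subsets is then light. For $J=\{M-j+1,\dots,M\}$, exchangeability gives
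\begin{equation}\label{eq:lightlow}
\Pr\{V>v,\ J\text{ is light}\}\ge\tfrac12(1-v)^j\Pr\{V>v,\ A(S_M)\le A_*\}.
\end{equation}

Now suppose that $J$ is light. For $i\in J$ we have $w_i<1$, so $\alpha_i=w_i/b<1/m$ and $\mu_i\in\mathbb B(c,R)$. Lemma~\ref{lem:delete} applies to the solution $(c',R')$ for $S_{M-j}$, with $\beta\le a_0/b$. Thus the ball $\mathbb B(c',\sqrt{1+\epsilon'}(1+2\beta)R)$ contains both the points of $J$ and $\mathbb B(c',\sqrt{1+\epsilon'}R')$. It is itself contained in $\mathbb B(c,\sqrt{1+\epsilon}R)$, because
\[
(1+4\beta)^2\le1+24\beta\le1+\frac{\kappa-\kappa'}{\kappa'(1+1/\epsilon')}=\frac{1+\epsilon}{1+\epsilon'} .
\]
Let $H$ be the distribution function of $\|\mu'-c'\|$ given $S_{M-j}$. If also $V>v$, these inclusions show that $V'_{M-j}>v$ and that $H(\|\mu_i-c'\|)\le1-v$ for every $i\in J$. Given $S_{M-j}$, the latter $j$ events are independent, and each has probability at most $1-v$. Therefore
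\[
\Pr\{V>v,\ J\text{ is light}\}\le(1-v)^j\Pr\{V'_{M-j}>v\}.
\]
Together with~\eqref{eq:lightlow}, this proves~\eqref{eq:thin}.

\paragraph{Step 3: The ghost sample.} Let $p=1-q$, and apply Theorem~\ref{thm:count} to $W=S_{M+h}$ with $\kappa'$ and $\epsilon'$. Given $S_{M-j}$, the last $h+j$ points form an $\epsilon'$-exterior set with probability $(V'_{M-j})^{h+j}$. Taking expectations in~\eqref{eq:count} and using exchangeability, we get
\begin{equation}\label{eq:ghost}
\sum_{0\le j\le\sqrt h/2}t_j\,\E\bigl\{\one\{V'_{M-j}>v\}\,p^{-A(S_{M-j})/2}\bigr\}\le Bp^{-b},\qquad t_j=\binom{M+h}{h+j}(qv)^{h+j}.
\end{equation}
Since $h\le qvM\le M$,
\[
\frac{t_{j+1}}{t_j}=\frac{(M-j)qv}{h+j+1}\ge\frac{1-j/M}{1+(j+1)/h}\ge1-\frac{2j+1}h .
\]
Hence $t_j\ge(1-j^2/h)t_0\ge\frac34t_0$ throughout the sum, which has at least $\sqrt h/2$ terms. By~\eqref{eq:thin} and~\eqref{eq:ghost},
\[
\Pr\{V>v,\ A(S_M)\le A_*\}\le\frac{6Bp^{-b}}{\sqrt h\,t_0}.
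\]
For the remaining case, note that $V_M'\ge V$ and $p^{-A_*/2}\ge qA_*/2\ge a_0a_1\sqrt h/2$. The term $j=0$ of~\eqref{eq:ghost} therefore gives
\[
\Pr\{V>v,\ A(S_M)>A_*\}\le\frac{2Bp^{-b}}{a_0a_1\sqrt h\,t_0}.
\]

It remains to estimate $t_0$. Let $\Lambda(x)=x+\frac{x^2}{2M}-\frac{x^3}{6M^2}$, so that $\Lambda'\le2$ on $[0,M]$. We have $h!\le e\sqrt h(h/e)^h$ and $\sum_{i=1}^h\log(1+i/M)\ge\int_0^h\log(1+x/M)\,dx\ge\Lambda(h)-h$. Thus
\[
\sqrt h\,t_0\ge\sqrt h\,\frac{h^h}{h!}\prod_{i=1}^h\Bigl(1+\frac iM\Bigr)\ge e^{\Lambda(h)-1}\ge e^{\Lambda(qvM)-3}.
\]
For $q\le1/2$ we have $\log(1/p)\le q+q^2/2+2q^3/3$. Using $\nu_1\le v<1$ and then~\eqref{eq:exponent},
\[
\log\frac{p^{-b}}{\sqrt h\,t_0}\le3-M\bigl(qd-\tfrac12q^2\sigma^2-vq^3\bigr)\le3-\ell .
\]
Adding the two cases gives $\Pr\{V>v\}\le K_1e^{-\ell}=\delta$. The assertions about $\Usmc$ follow by taking $\mu_i=\mu_{\PP_i}$ and using $(R^*)^2\le C$. \qed

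\subsection{Proof of Proposition~\ref{prop:finite}}

Consider an auxiliary model in which each sample size is drawn uniformly from the list $(n_1,\dots,n_M)$, independently of the other sizes and of the sources. The empirical embeddings are then i.i.d. Let $\hat\mu'$ be a further copy, built from $\PP'$. By Theorem~\ref{thm:main}, the inequality
\begin{equation}\label{eq:aux}
\Pr_{\hat\mu'}\{\|\hat\mu'-\hat c^*\|>\sqrt{1+\epsilon}\,\hat R^*\}\le\mathcal E\bigl(\delta(M+1)^{1-L}\bigr)
\end{equation}
fails with probability at most $\delta(M+1)^{1-L}$.

The frequencies of the $L$ sample sizes can take at most $(M+1)^{L-1}$ values. The frequencies of the original list are a most likely value~\cite[proof of Theorem~11.1.3]{CT}, so they occur with probability at least $(M+1)^{1-L}$. Conditioning on them recovers the actual model up to relabeling. Hence~\eqref{eq:aux} holds in the actual model with probability at least $1-\delta$.

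Fix data satisfying~\eqref{eq:aux}, and fix $\PP'\notin\Uhat$. Then $\|\mu_{\PP'}-\hat c^*\|>\sqrt{1+\epsilon}\,\hat R^*+r$. Let $u$ be the unit vector in the direction of $\mu_{\PP'}-\hat c^*$, so that
\[
\|\hat\mu'-\hat c^*\|\ge\|\mu_{\PP'}-\hat c^*\|+\ip{u}{\hat\mu'-\mu_{\PP'}}.
\]
Since $|\ip{u}{\phi(\boldsymbol\xi)}|\le\sqrt C$, Hoeffding's inequality shows that the last term is at least $-r$ with probability at least $1-\frac1M\sum_ie^{-n_ir^2/(2C)}$. In that case the event in~\eqref{eq:aux} occurs. Averaging over $\PP'$ proves~\eqref{eq:finite}.

For the last assertion, $\hat R^*\le\sqrt C$ gives $\sqrt{1+\epsilon}\,\hat R^*+r\le\hat R^*+\gamma/(4\sqrt C)$. The square of the right-hand side is at most $(\hat R^*)^2+\gamma/2+\gamma^2/(16C)\le(\hat R^*)^2+\gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:count}}

Choose $\zeta\in(0,1)$ with $4(1+\zeta)^2<\kappa(1-\zeta)^2$, and take $B_0$ from Proposition~\ref{prop:tame}. Write $p=1-q$ and $\rho=q/p$. Choose $q_0\le1/2$ so small that, for all $q\le q_0$,
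\begin{equation}\label{eq:q0}
(1+\zeta)\Bigl(\frac{4(1+\zeta)}{\kappa(1-\zeta)^2}+\frac{2B_0\rho}{\zeta^2}\Bigr)<1,\qquad2(1+\zeta)B_0\rho<\zeta .
\end{equation}
Let $G\subseteq W$ contain each index independently with probability $q$. We attach an event $E_T$ to each $\epsilon$-exterior set $T$, bound its probability from below, and show that these events are disjoint.

\paragraph{Step 1: The events.} Let $(c,R,\alpha)$ be the solution for $S=W\setminus T$, with $w_i$ and $A=A(S)$ as in~\eqref{eq:w}. Let $I=\{i\in S:0<w_i<1\}$. For $i\in I$ we have $0<\alpha_i<1/m$, so $\|\mu_i-c\|=R$.

Let $\mathcal F=\{i\in S:w_i=1\}$. If $\alpha$ has at most $m$ nonzero entries, then it has exactly $m$. In that case, add to $\mathcal F$ one index $i\in S$ with $\alpha_i=0$ and $\|\mu_i-c\|\ge R$, which exists by Lemma~\ref{lem:kkt}. In all cases,
\begin{equation}\label{eq:enough}
\mathcal F\cup I\text{ has at least }\lfloor m\rfloor+1\text{ points, all at distance at least }R\text{ from }c .
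\end{equation}

For $i\in I$ put $y_i=(\mu_i-c)/R$, or $y_i=0$ if $R=0$. Put $\rho_i=\rho(1-w_i^2)$, so that
\begin{equation}\label{eq:odds}
\rho_iw_i\le2\rho\,w_i(1-w_i).
\end{equation}
Define tame subsets of $I$ with respect to $(y_i,w_i,\rho_i)$, and let
\[
E_T=\{T\subseteq G,\quad G\cap\mathcal F=\varnothing,\quad G\cap I\text{ is tame}\}.
\]
Since $\rho\ge\rho_i$, Proposition~\ref{prop:tame} and~\eqref{eq:odds} give
\[
\Pr\{G\cap I\text{ is tame}\}\ge p^{|I|}\sum_{D\text{ tame}}\ \prod_{i\in D}\rho_i\ge B_0^{-1}e^{-\rho A/4}\prod_{i\in I}p(1+\rho_i).
\]
Bernoulli's inequality gives $p(1+\rho_i)=1-qw_i^2\ge p^{w_i^2}$. Also $\rho\le2q\le2\log(1/p)$, so $e^{-\rho A/4}\ge p^{A/2}$. The sets $T$, $\mathcal F$ and $I$ are disjoint, and
\[
|\mathcal F|+\sum_{i\in I}w_i^2\le1+\sum_{i\in S}w_i^2\le1+b-A .
\]
Therefore
\begin{equation}\label{eq:ET}
\Pr\{E_T\}\ge(2B_0)^{-1}q^{|T|}p^{\,b-A/2}.
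\end{equation}

\paragraph{Step 2: Disjointness.} Suppose that $E_T$ and $E_{T'}$ both occur. Let $(c',R')$ be the solution for $S'=W\setminus T'$, and assume without loss of generality that $z(S')\le z(S)$. Put
\[
\Delta=c'-c,\qquad s_i=\|\mu_i-c'\|^2-R'^2,\qquad U=T'\cap I,\qquad\Gamma=\sum_{i\in I}w_i(1-w_i)|s_i| .
\]
Since $T'$ is $\epsilon$-exterior,
\begin{equation}\label{eq:ext}
s_i>\frac\epsilon{1+\epsilon}\|\mu_i-c'\|^2\ge0\qquad(i\in U).
\end{equation}
Lemma~\ref{lem:kkt} gives $R'^2+\sum_{i\in S}\alpha_is_i=z(S)+\|\Delta\|^2$. Hence
\[
b\bigl(z(S')-z(S)\bigr)=b\|\Delta\|^2+\frac bm\sum_{i\in S'}(s_i)_+-\sum_{i\in S}b\alpha_is_i .
\]
Each $i\in S'$ makes a nonnegative total contribution to the last two terms. If $i\in I\setminus U$, this contribution is at least $(s_i)_+-w_is_i\ge w_i(1-w_i)|s_i|$. Since $T'\subseteq G$ avoids $\mathcal F$, each $i\in S\setminus S'$ either has $\alpha_i=0$ or lies in $U$. Thus
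\begin{equation}\label{eq:value}
0\ge b\bigl(z(S')-z(S)\bigr)\ge b\|\Delta\|^2+\sum_{i\in I\setminus U}w_i(1-w_i)|s_i|-\sum_{i\in U}w_is_i .
\end{equation}
The sum over $I\setminus U$ is at least $\zeta(\Gamma-\sum_{i\in U}w_is_i)$, so
\begin{equation}\label{eq:need}
b\|\Delta\|^2+\zeta\Gamma\le(1+\zeta)\sum_{i\in U}w_is_i .
\end{equation}

We now bound the right-hand side, using that $U$ lies in the tame set $G\cap I$. For $i\in I$ we have $s_i=\ip{y_i}{-2R\Delta}+R^2+\|\Delta\|^2-R'^2$. Apply~\eqref{eq:tame} to the numbers $s_i/\theta$, where $\theta>0$, and then with $u=0$ and $\tau=1$. By~\eqref{eq:odds},
\begin{equation}\label{eq:usetame}
\sum_{i\in U}w_is_i\one\{s_i\ge\theta\}\le\frac{4(1+\zeta)R^2\|\Delta\|^2}\theta+2B_0\rho\Gamma,\qquad\sum_{i\in U}w_i\le2B_0\rho b .
\end{equation}
Suppose that $R>0$, and take $\theta=\frac\epsilon{1+\epsilon}(1-\zeta)^2R^2$. If $\|\Delta\|\le\zeta R$, then~\eqref{eq:ext} gives $s_i\ge\theta$ on all of $U$. Otherwise $\theta\le\|\Delta\|^2/\zeta^2$, and the terms $w_is_i$ with $i\in U$ and $s_i<\theta$ sum to at most $2B_0\rho b\|\Delta\|^2/\zeta^2$. Since $1+1/\epsilon\le b/\kappa$, in both cases
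\begin{equation}\label{eq:have}
\sum_{i\in U}w_is_i\le\Bigl(\frac{4(1+\zeta)}{\kappa(1-\zeta)^2}+\frac{2B_0\rho}{\zeta^2}\Bigr)b\|\Delta\|^2+2B_0\rho\Gamma .
\end{equation}
If $R=0$, then~\eqref{eq:have} follows from~\eqref{eq:usetame} by letting $\theta\downarrow0$.

Together, \eqref{eq:q0}, \eqref{eq:need} and~\eqref{eq:have} force $\Delta=0$ and $\Gamma=0$. Then $U=\varnothing$ by~\eqref{eq:ext}, and $z(S')=z(S)$ by~\eqref{eq:value}. Now $S'\supseteq\mathcal F\cup I$ and $c'=c$, so~\eqref{eq:enough} gives $R'\ge R$. An index $i\in T'\setminus T$ would lie in $S$ and satisfy $\|\mu_i-c\|>R'\ge R$. It would thus have $w_i=1$, contradicting $G\cap\mathcal F=\varnothing$. Hence $T'\subseteq T$. Since $z(S')=z(S)$, we may exchange the roles of $T$ and $T'$, and conclude that $T=T'$.

The events $E_T$ are therefore disjoint. Summing~\eqref{eq:ET} proves~\eqref{eq:count} with $B=2B_0$. \qed

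\subsection{Proof of Proposition~\ref{prop:tame}}

By projecting $u$ onto the span of the $y_i$, we may assume that $\mathcal H$ is finite-dimensional. Choose $\sigma\in(0,1/2]$ so small that, with $\eta=\sigma^4/8$,
\begin{equation}\label{eq:sigma}
(1+\eta)(1+10\sigma)\le(1+\zeta)(1-\eta)^2 .
\end{equation}
Split the indices into the classes $I_l=\{i:\sigma^{4l+4}<w_i\le\sigma^{4l}\}$, $l\ge0$. Form the orthogonal sum of copies of $\mathcal H\oplus\mathbb R$, one for each $l$ up to the last nonempty class. For $i\in I_l$, place
\[
z_i=\sigma^l\bigl(\sqrt{1-\sigma}\,y_i,\ \sqrt\sigma\bigr)
\]
in copy $l$. Let $\mathbf e=(0,1)$ in copy $0$. Then $\eta\|z_i\|^4\le\eta\sigma^{4l}\le w_i/8$. By Lemma~\ref{lem:gauss}, the event $E$ that the random set $D$ satisfies~\eqref{eq:gauss} for all $g$ has probability at least $\sqrt\eta\exp(-\frac18\sum_j\rho_jw_j)$.

Removing an element of $D$ preserves $E$. Hence $\Pr\{i\in D,\,E\}\le\rho_i\Pr\{E\}$. By Markov's inequality,
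\begin{equation}\label{eq:mass}
\sum_{i\in D}w_i\le2\sum_j\rho_jw_j
\end{equation}
with conditional probability at least $1/2$ given $E$. It remains to show that $E$ and~\eqref{eq:mass} imply~\eqref{eq:tame} with
\[
B_0=\max\Bigl\{6,\ \frac2{\sqrt\eta},\ \frac{B_1(2+1/\eta)}{\sigma^4(1-\eta)^2}\Bigr\}.
\]

If $|\tau|>2\|u\|$, then $|\tau|/2\le|s_j|\le3|\tau|/2$ for all $j$. By~\eqref{eq:mass}, the left-hand side of~\eqref{eq:tame} is then at most $6\sum_j\rho_jw_j|s_j|$.

Suppose instead that $|\tau|\le2\|u\|$. Let $g_l=\sigma^{-l}(u/\sqrt{1-\sigma},\ \tau/\sqrt\sigma)$ in copy $l$. Then $\ip{z_i}{g_l}$ equals $s_i$ for $i\in I_l$ and is zero otherwise. Moreover,
\[
N(g_0)=\frac{\|u\|^2}{1-\sigma}+\frac{\eta\tau^2}\sigma\le(1+3\sigma)\|u\|^2,\qquad N(g_l)\le5\sigma^{-2l-1}\|u\|^2\quad(l\ge1),
\]
so $\sum_l\sigma^{4l}N(g_l)\le(1+10\sigma)\|u\|^2$.

Let $\omega$ be Lebesgue measure on $(1/\eta,\infty)$ plus an atom of mass $\eta^{-2}$ at $1/\eta$. Then $\int t^{-2}\,\omega(dt)=1+\eta$, and for all real $s$,
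\[
|s|\one\{|s|\ge1\}\le\int\psi(s/t)\one\{|s|\ge\eta t\}\,\omega(dt),\qquad\int\psi(s/t)\,\omega(dt)\le(2+1/\eta)|s| .
\]
For the first inequality, the atom contributes $s^2$ when $1\le|s|\le1/\eta$, while the integral is at least $\eta^{-2}+|s|-1/\eta$ when $|s|>1/\eta$. The second follows from $\psi(x)\le|x|$ and $\int_0^\infty\psi(s/t)\,dt=2|s|$.

Applying~\eqref{eq:gauss} to $g_l/t$ and integrating against $\omega$ gives
\[
(1-\eta)^2\sum_{i\in D\cap I_l}|s_i|\one\{|s_i|\ge1\}\le(1+\eta)N(g_l)+B_1(2+1/\eta)\sum_{j\in I_l}\rho_j|s_j| .
\]
Multiply by $\sigma^{4l}$ and sum over $l$. Since $w_i\le\sigma^{4l}\le w_i/\sigma^4$ on $I_l$, inequality~\eqref{eq:sigma} yields~\eqref{eq:tame}. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Under Assumption~\ref{ass}, the feature vectors of distinct points are linearly independent. If $\Xi$ is infinite, the set of mean embeddings therefore contains simplices of every dimension, and so contains a similar copy of every finite Euclidean configuration. Similarities do not change $V$ when $\gamma=\epsilon(R^*)^2$. It thus suffices to construct distributions on finite configurations. Let $m=\nu M$.

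For (a), give mass $1-v$ to $0\in\mathbb R$ and mass $v/2$ to each of $\pm1$. Let $N_\pm$ be the numbers of sources at $\pm1$, so that $N=N_++N_-$ is distributed as $N_v$. Suppose that $N\le m$ and $|N_+-N_-|\le m/4$. Assign dual weight $1/m$ to each nonzero source, and share the remaining weight equally among the sources at $0$. These weights satisfy the optimality conditions with
\[
c^*=\frac{N_+-N_-}m,\qquad R^*=|c^*|\le\frac14 .
\]
Both points $\pm1$ have squared distance at least $(R^*)^2+1/2$ from $c^*$, so $V\ge v$. The supposition holds when $N=0$, which has probability $(1-v)^M$. If $m\ge32$, Chebyshev's inequality shows that it holds with probability at least $1-16/m\ge1/2$ given any value $N\le m$.

For (b), let $e_1,\dots,e_n$ be orthonormal, and let $x_0$ be orthogonal to them with $\|x_0\|^2=1/2$. Give mass $1-v$ to $x_0$ and mass $v/n$ to each $e_l$, where $n$ is so large that $v(1-M/n)\ge v'$. The number $N$ of sources different from $x_0$ is distributed as $N_v$. Suppose that $N<2/\epsilon$, and put $N'=\max\{N,8\}<2/\epsilon$. If these $N$ sources have total dual weight $a$, then
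\[
\|c^*\|^2\ge\frac{a^2}{N'},\qquad(R^*)^2\le z(S)=a+\frac{1-a}2-\|c^*\|^2\le1 .
\]
Every unobserved $e_l$ is orthogonal to $c^*$, and hence satisfies
\[
\|e_l-c^*\|^2-(R^*)^2\ge\frac{1-a}2+\frac{2a^2}{N'}\ge\frac2{N'}>\epsilon\ge\epsilon(R^*)^2 .
\]
Thus $V\ge v(1-M/n)\ge v'$.

Finally, consider the kernel $\one\{\boldsymbol\xi=\boldsymbol\xi'\}$, for which $C=1$. The configuration in (b) is realized isometrically by $n$ Dirac measures and the uniform distribution on two further points. The configuration in (a) is realized by two Dirac measures and their midpoint, with squared distances halved. In both cases the points shown above to be missed have squared distance greater than $(R^*)^2+\epsilon$ from $c^*$, so they are also missed when $\gamma=\epsilon C$. \qed

\end{document}
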